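# Precise Weakly Relational Domains Beyond Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seidl, Erhard, Tilscher and Schwarz showed that conjunctions of inequalities between variables and constants form a 2-decomposable domain with precise polynomial algorithms, provided that the values form a lattice. We weaken this hypothesis to *coherence*: any two values have a lower bound, and finite non-empty sets of pairwise compatible values have least upper bounds. Once compatibility constraints are added, satisfiability and precise restriction are polynomial for every coherent order in which ordering and compatibility can be tested in polynomial time. Implication and join reduce to operations on the value sets of single variables. Among bounded-complete orders, coherence is also necessary for a precise 2-decomposable domain over arbitrarily many variables.

For the prefix order on strings, we go further and admit inequalities $ux\sqsubseteq vy$ with constant words $u,v$. The projections of conjunctions of these inequalities and constant bounds form a 2-decomposable domain. Satisfiability, implication, precise restriction and least upper bounds are all polynomial when words are written out explicitly. Satisfiability becomes NP-hard if words may also be appended. It is NP-hard as well for plain inequalities over the substring and the scattered substring order.

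## 1 Introduction

A static analyzer often needs to know how two variables are related: an index must not exceed a length, or a file name must start with the name of a directory. Weakly relational domains supply such facts at moderate cost by keeping constraints on at most two variables each. For numbers, difference-bound matrices and *Octagons* are the standard examples [9]. Much of their appeal is that implication is decided completely, variables are eliminated without loss, and joins are optimal.

Building on Arceri et al. [1], Seidl et al. [16] investigate a non-numerical counterpart. Their *directed domain* $\mathcal D[P]$ consists of the conjunctions of constraints
$$d\sqsubseteq x,\qquad x\sqsubseteq y,\qquad x\sqsubseteq d$$
over a partial order $P$. Their main algorithmic result [16, Theorems 4 and 5] concerns lattices. There, satisfiability, implication, restriction and join are polynomial, and the domain is 2-decomposable. If an arbitrary order is part of the input, satisfiability is NP-complete. The prefix order, one of their motivating examples, is not a lattice. For it, they obtain completeness only when every variable has a constant upper bound, a property which joins do not preserve. Otherwise they use an incomplete abstraction.

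Here, we improve the lattice theorem in two steps. First, we replace lattices by *coherent* orders and add the constraint $x\uparrow y$, which says that $x$ and $y$ have a common upper bound. Given polynomial tests for ordering and compatibility, satisfiability and precise restriction remain polynomial. Implication is polynomial exactly if the value sets of single variables can be compared in polynomial time. Joins are polynomial if, in addition, these sets have hulls computable in polynomial time (Theorem 2). Under the assumptions of [16], lattices meet these conditions, and the new constraint is trivial for them. Within the bounded-complete orders, coherence cannot be weakened (Proposition 1).

Second, we enrich the constraints for the prefix order by concatenation, as in
$$(\mathsf{usr/}\cdot x\sqsubseteq y)\wedge(z\sqsubseteq \mathsf{ab}\cdot z).$$
This resembles the step from $x\le y$ to $x+c\le y$ for numbers, but brings in periodicity: the second conjunct says that $z$ is a prefix of $\mathsf{ababab}\cdots$. Our main result, Theorem 3, is that the closure of these constraints under conjunction and projection is a 2-decomposable domain in which all four operations are polynomial for explicitly written words. No upper bounds on variables and no acyclicity are assumed.

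Several ingredients are known. Satisfiability of inequalities over finite orders is studied in [4,13,14], where Benke [4] already exploits a Helly property. Henglein and Rehof [7] treat implication over lattices. Coherence comes from domain theory [12]. A coherent order with binary meets has the majority operation $(a\wedge b)\vee(b\wedge c)\vee(a\wedge c)$, and relations closed under a majority operation are determined by their binary projections [2,8]. This settles finite coherent orders given by tables, for which we claim nothing new. For infinite orders, it provides neither finite representations of the projections nor algorithms for implication and join. Describing least solutions by joins over paths is classical; see [6] for a recent account.

The closest work on infinite non-lattice orders is by Müller, Niehren and Podelski [10], who decide satisfiability and implication of ordering constraints over feature trees in cubic time. We take the use of compatibility constraints from them. With existential quantifiers, their implication problem is PSPACE-complete [11], whereas Theorem 3 makes the corresponding problem for our string constraints polynomial. Benedikt et al. [3] prove quantifier elimination, in an enlarged signature, for the first-order theory of strings with the prefix order and prepending of letters. To our knowledge, the polynomial algorithms for implication, restriction and join in Theorem 3 are new.

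Section 2 fixes terminology and explains why coherence is needed. Section 3 proves a general elimination theorem and derives the extension of the lattice theorem. Section 4 treats strings with concatenation, including assignments and guards. Section 5 gives the hardness results, and Section 6 concludes.

## 2 Relational Domains and Coherent Orders

Our terminology follows [15,16]. Let $\mathcal X$ be a set of $n$ variables and $(P,\le)$ a partial order (po). We identify an abstract relation with its set of models $\sigma:\mathcal X\to P$, so that the ordering of a domain is implication. The meet is *precise* if it is intersection. The restriction $r|_Y$ to $Y\subseteq\mathcal X$ is *precise* if its models are the assignments which agree on $Y$ with some model of $r$.

Let $[\mathcal X]_2$ consist of the sets of one or two variables. A domain which is a bounded lattice is *2-decomposable* if, for all $r,r_1,r_2$,
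$$r=\mathop{\sqcap}_{Y\in[\mathcal X]_2}r|_Y, \tag{1}$$
$$(r_1\sqcup r_2)|_Y=r_1|_Y\sqcup r_2|_Y\qquad(Y\in[\mathcal X]_2). \tag{2}$$

Values $a,b\in P$ are *compatible*, written $a\uparrow b$, if they have a common upper bound. We call $P$ *coherent* if any two values have a common lower bound and every finite non-empty set of pairwise compatible values has a least upper bound.

*Example 1.* Every lattice is coherent. So is $\Sigma^*$ with the prefix order, since pairwise compatible words form a chain. Partial maps, ordered by extension, are coherent too: maps which pairwise agree on their common arguments can be united. ∎

The next observation applies in particular to all bounded-complete orders.

**Proposition 1.** *Let any two elements of $P$ have a lower bound, and any two compatible elements a least upper bound. If $P$ is not coherent and $n$ is large enough, then no domain which contains the constraints $x\sqsubseteq y$ and has precise meet and restriction is 2-decomposable.*

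*Proof.* Choose pairwise compatible $a_1,\dots,a_k$ without a least upper bound. They have no upper bound at all, since otherwise binary joins would produce a least one. Let $r$ be the restriction of $\bigwedge_i(x_i\sqsubseteq z)$ to $\{x_1,\dots,x_k\}$. An assignment with $x_i\mapsto a_i$ satisfies $r|_Y$ for every $Y\in[\mathcal X]_2$, but not $r$. This contradicts (1). ∎

## 3 Directed Domains over Coherent Orders

Throughout this section, $P$ is coherent. With concatenation in mind, we allow certain functions in constraints.

A *shift* is a partial map $f$ on $P$ with a downward closed domain such that, for compatible $a,b\in\operatorname{dom}f$,
$$a\vee b\in\operatorname{dom}f\qquad\text{and}\qquad f(a\vee b)=f(a)\vee f(b).$$
Shifts are monotonic. By induction, they preserve the join of every finite non-empty pairwise compatible subset of their domain.

Let $F$ be a set of shifts which contains the identity and is closed under composition. A *term* is a constant $d\in P$ or an expression $f(x)$ with $f\in F$. An *atom* has the form
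$$s\sqsubseteq t\qquad\text{or}\qquad s\uparrow s',$$
where $s,s'$ are terms and $t$ is a variable or a constant. It holds if its terms are defined and their values are so related. The domain $\mathcal E[P,F]$ consists of $\bot$ and the finite conjunctions of atoms, up to equivalence. We write $\mathcal E[P]$ for $\mathcal E[P,\{\mathrm{id}\}]$. For a lattice, $\mathcal E[P]=\mathcal D[P]$.

Suppose that $P$ has a least element $\bot_P$. We call $F$ *tame* if every $f\in F$ with $f(a)\le a$ for some $a$ satisfies
$$f(b)\le b\vee f(\bot_P)\qquad\text{for all } b\in\operatorname{dom}f\text{ with }f(b)\uparrow b. \tag{3}$$
This join exists because $f(\bot_P)\le f(b)$. The set $\{\mathrm{id}\}$ is tame, and so is the set of gen/kill functions $a\mapsto(a\cap k)\cup g$ on a powerset.

### 3.1 *Restriction*

Fix a conjunction $\Psi$ and $Y\subseteq\mathcal X$. Atoms $d\sqsubseteq x$ are *lower bounds*. An atom $f(x)\sqsubseteq y$ is an *edge* from $x$ to $y$ with label $f$. All other atoms are *tests*. A test stays true when the value at any occurrence of a variable is decreased.

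Paths may repeat nodes, and $f_\pi$ denotes the composition of the labels along a path $\pi$. The *seeds* at $x$ are $\bot_P$, the constants $d$ with $d\sqsubseteq x$ in $\Psi$, and $x$ itself if $x\in Y$. Let $T_k(z)$ consist of all terms $f_\pi(s)$, where $s$ is a seed at some $x$ and $\pi$ leads from $x$ to $z$ with at most $k$ edges. We define $\Psi_Y$ as the conjunction of

- (a) $t\uparrow t'$, for all $z$ and all $t,t'\in T_{n+1}(z)$, including $t=t'$;
- (b) $t\sqsubseteq y$, for all $y\in Y$ and $t\in T_n(y)$;
- (c) all instances of tests obtained by replacing each occurrence of a variable $z$, independently, with a term from $T_n(z)$.

Only variables from $Y$ occur in $\Psi_Y$.

**Theorem 1.** *Let $P$ be coherent with a least element, let $F$ be tame, and let $\Psi$ be a conjunction of $N$ atoms.*

1. *If $\Psi$ is satisfiable, then $\Psi_Y$ is its precise restriction to $Y$.*
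2. *If $\Psi$ is satisfiable, it has a least model. Satisfiability can be decided, and this model computed, with $O(n(n+N))$ comparisons, compatibility tests, joins and applications of shifts from $\Psi$.*

*Proof.* In a model $\sigma$ of $\Psi$, every term of $T_k(z)$ is defined and has a value below $\sigma z$. This follows by induction along the path. Hence $\sigma$ satisfies (a), (b) and (c).

Conversely, let $\sigma$ satisfy $\Psi_Y$, and identify terms with their values under $\sigma$. By (a) and coherence, we may set
$$\tau z=\bigvee T_n(z).$$
By (b), $\tau$ agrees with $\sigma$ on $Y$. It satisfies all lower bounds by construction.

Consider a test $s\uparrow s'$, and let $I,I'$ be the sets of instances of $s,s'$. These instances are defined by (c). As shifts preserve joins, $s$ and $s'$ evaluate under $\tau$ to $\bigvee I$ and $\bigvee I'$. In particular, each of $I,I'$ is pairwise compatible. By (c), so is $I\cup I'$, and coherence gives $\bigvee I\uparrow\bigvee I'$. Similarly, a test $s\sqsubseteq d$ holds because all instances of $s$ are below $d$.

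For an edge $f(z)\sqsubseteq z'$, the value $f(\tau z)$ is the join of the terms $f(t)$ with $t\in T_n(z)$. These lie in $T_{n+1}(z')$ and are defined by (a). It thus suffices to prove $f_\pi(s)\le\tau z'$ for every path $\pi$ with exactly $n+1$ edges from a seed $s$ to $z'$.

The last $n$ edges of $\pi$ contain a cycle. So $\pi=\pi_1\gamma\pi_2$, where $\pi_1$ is non-empty and $\gamma$ is a non-empty cycle at some variable $w$. Let $b=f_{\pi_1}(s)$. Both $b$ and $f_\gamma(b)$ lie in $T_{n+1}(w)$ and hence are compatible. Any model $\rho$ of $\Psi$ satisfies $f_\gamma(\rho w)\le\rho w$, so (3) applies to $f_\gamma$. The paths $\pi_1\pi_2$ and $\gamma\pi_2$ have at most $n$ edges. Thus $f_{\pi_2}(b)$ and $f_{\pi_2}(f_\gamma(\bot_P))$ lie in $T_n(z')$, and
$$f_\pi(s)\le f_{\pi_2}\big(b\vee f_\gamma(\bot_P)\big)=f_{\pi_2}(b)\vee f_{\pi_2}(f_\gamma(\bot_P))\le\tau z'.$$
This proves statement 1.

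For statement 2, take $Y=\emptyset$. Let $\tau_0z$ be the join of the seeds at $z$. Let $\tau_{k+1}z$ be the join of $\tau_kz$ and all $f(\tau_kx)$ for edges $f(x)\sqsubseteq z$. If $\Psi$ is satisfiable, all these values exist and $\tau_kz=\bigvee T_k(z)$. By the above, $\tau_n$ then is a model and lies below every model. So we compute $\tau_n$ and check it against $\Psi$, rejecting if some step is undefined. ∎

For joins, we use the following criterion. Given satisfiable $\Psi_1,\Psi_2$, call an atom *valid* if both imply it. A *basis* is a finite set $J$ of valid atoms such that every valid atom $A$ follows from those atoms of $J$ which use only variables of $A$.

**Proposition 2.** *Let $\mathcal E[P,F]$ have precise restrictions, and let any two satisfiable conjunctions have a basis $J$. Then $\bigwedge J$ is their least upper bound, and $\mathcal E[P,F]$ is 2-decomposable.*

*Proof.* Every upper bound consists of valid atoms, so $\bigwedge J$ is the least one. Equation (1) holds because atoms have at most two variables.

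Equation (2) is trivial if an argument is $\bot$. Otherwise, let $J_Y$ consist of the atoms of $J$ over $Y$. The restriction $(\bigwedge J)|_Y$ implies $J_Y$ and is a conjunction of valid atoms over $Y$. It therefore equals $\bigwedge J_Y$, which is an upper bound of $\Psi_1|_Y$ and $\Psi_2|_Y$.

Now let $A$ be any atom implied by these two restrictions. Substituting arbitrary constants for the variables of $A$ outside $Y$ yields valid atoms over $Y$. All of these follow from $J_Y$, and hence so does $A$. Thus $\bigwedge J_Y=\Psi_1|_Y\sqcup\Psi_2|_Y$. ∎

### 3.2 *Plain Inequalities*

We turn to $\mathcal E[P]$ and no longer require a least element. A *cell* is a non-empty subset of $P$ defined, and represented, by a conjunction in one variable. To *compare* cells $V,W$ means to decide, for each relation $\bowtie$ in $\{\le,\uparrow\}$, whether $a\bowtie b$ for all $a\in V$ and $b\in W$. Their *hull* is the least cell containing $V\cup W$, if there is one.

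**Theorem 2.** *Let $P$ be coherent, with $\le$ and $\uparrow$ decidable in polynomial time.*

1. *In $\mathcal E[P]$, satisfiability is decidable and precise restrictions are computable in polynomial time.*
2. *Implication is decidable in polynomial time if and only if cells can be compared in polynomial time.*
3. *If cells can be compared in polynomial time, and hulls exist and are computable in polynomial time, then $\mathcal E[P]$ is 2-decomposable and least upper bounds are computable in polynomial time.*

*Proof.* The proof of Theorem 1(1) uses a model of $\Psi$ only to obtain (3), which the identity satisfies anyway. So it applies to every $\Psi$. We omit the seed $\bot_P$ from the construction of $\Psi_Y$. Any given assignment and the constants of $\Psi$ lie in some set $P_e=\{a\mid e\le a\}$. This set is coherent with least element $e$, and the omitted atoms are true in it. Hence $\Psi_Y$ is the precise restriction over $P$. Its terms are variables and constants of $\Psi$, so it is computable by graph reachability. Evaluating $\Psi_\emptyset$ decides satisfiability. This proves statement 1.

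For statement 2, comparing cells is a special case of implication: write the cells in two distinct variables $x,y$, and ask for $x\sqsubseteq y$ or $x\uparrow y$.

Conversely, let $\Psi$ be satisfiable. Statement 1 provides the cell $V_x$ of values of each variable $x$. As singletons are cells, comparisons decide all atoms with a constant. For the other atoms, let $U_x$ be the set of variables reachable from $x$, including $x$. Call $x\sqsubseteq y$ *derivable* if $y\in U_x$. Call $x\uparrow y$ *derivable* if $U_x$ and $U_y$ intersect or are linked by a compatibility atom of $\Psi$. Derivable atoms are implied. We claim that any other atom on $x,y$ is implied only if it holds on all of $V_x\times V_y$. The converse is clear, so this claim yields the algorithm.

Let $\sigma,\sigma'$ be models such that the pair $(\sigma x,\sigma'y)$ violates the atom. Theorem 1, applied in a suitable $P_e$, gives a model $\mu$ below both. For $x\sqsubseteq y$, let $\tau$ equal $\sigma$ on $U_x$ and $\mu$ elsewhere. For $x\uparrow y$, let $\tau$ equal $\sigma$ on $U_x$, $\sigma'$ on $U_y$, and $\mu$ elsewhere. Then $\tau$ is a model:

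- Atoms in one variable hold, since each value is taken from a model.
- For $z\sqsubseteq z'$, either both values come from the same model, or $\tau z=\mu z\le\mu z'\le\tau z'$.
- For $z\uparrow z'$, both values are below those of $\sigma$, or both are below those of $\sigma'$.

In both cases $\tau x=\sigma x$. Moreover, $\tau y\le\sigma'y$ in the first case and $\tau y=\sigma'y$ in the second. So $\tau$ violates the atom, which proves the claim.

For statement 3, take for each variable the atoms defining the hull of its two cells. Add those of the $O(n^2)$ atoms in two variables which are valid. This is a basis, and Proposition 2 applies. ∎

*Example 2.* In a lattice, cells are intervals. An end may be missing only if the lattice has no least or greatest element to supply it. All of $V$ lies below all of $W$ exactly if the upper end of $V$ and the lower end of $W$ exist and are so ordered. The hull takes the meet of the lower ends and the join of the upper ends. Theorem 2 thus contains the algorithmic statements of [16, Theorems 4 and 5].

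Comparing cells is needed even here. Over sets, $(x\sqsubseteq\{1,2\})\wedge(x\sqsubseteq\{1,3\})\wedge(\{1\}\sqsubseteq y)$ implies $x\sqsubseteq y$. The 1-normal form of [16] detects this only if it is transitively closed again after merging bounds. ∎

*Example 3.* Consider records, that is, partial maps from a finite set $K$ of keys to a set of at least two values. A cell prescribes for each key one of four options: the value $v$, the value $v$ or absent, absent, or anything. Comparisons and hulls work key by key, so all operations are polynomial in the input and $|K|$.

For finite maps over infinitely many keys, hulls need not exist. Every cell containing $x\sqsubseteq\{k\mapsto0\}$ and $x\sqsubseteq\{k\mapsto1\}$ leaves some other key unconstrained, and can be shrunk by making that key absent. The assumption on hulls therefore cannot be dropped. ∎

## 4 Prefix Domains with Concatenation

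Let $\Sigma$ be a finite alphabet with at least two letters, and order $\Sigma^*$ by the prefix relation. The letters of a word $a$ are $a[0],\dots,a[|a|-1]$. The *quotient* $a/q$ is defined if $a\uparrow q$. It is obtained by deleting the first $|q|$ letters of $a$, and equals $\epsilon$ if $|a|\le|q|$. Let $F$ consist of the empty map and the shifts
$$f_{p,q}(a)=p\,(a/q)\qquad(p,q\in\Sigma^*).$$
This set is closed under composition:
$$f_{p',q'}\circ f_{p,q}=\begin{cases}f_{p'r,\,q}&\text{if }p=q'r,\\ f_{p',\,qr}&\text{if }q'=pr,\\ \text{empty}&\text{otherwise.}\end{cases} \tag{4}$$

It is also tame. If $f_{p,q}(a)\le a$, comparing lengths gives $|p|\le|q|$. Now let $f_{p,q}(b)\uparrow b$. For $|b|\le|q|$, we have $f_{p,q}(b)=f_{p,q}(\epsilon)$. Otherwise, $f_{p,q}(b)$ is no longer than $b$ and thus a prefix of $b$.

We write $\mathcal S[\Sigma]$ for $\mathcal E[\Sigma^*,F]$. Every atom is equivalent to a truth value or to a *basic* atom
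$$d\sqsubseteq x,\qquad x\sqsubseteq d,\qquad p\,(x/q)\sqsubseteq y,\qquad x/q\uparrow y/p,$$
where $x$ and $y$ may coincide and $x\uparrow d$ abbreviates $x/d\uparrow x/d$. Indeed,
$$\begin{aligned}
p(x/q)\sqsubseteq pr&\iff x\sqsubseteq qr,\\
p(x/q)\uparrow d&\iff x\uparrow q\,(d/p)\qquad\text{if }p\uparrow d,\\
p(x/q)\uparrow pr(y/q')&\iff x/(qr)\uparrow y/q'.
\end{aligned} \tag{5}$$
Up to symmetry, the remaining non-basic atoms with variables are false. From now on, all atoms are basic.

The inequality $ux\sqsubseteq vy$ means $rx\sqsubseteq y$ if $u=vr$, means $x/r\sqsubseteq y$ if $v=ur$, and is false otherwise. Conversely, the last two basic atoms are equivalent to
$$\exists z.\ x\sqsubseteq qz\wedge pz\sqsubseteq y\qquad\text{and}\qquad\exists z.\ x\sqsubseteq qz\wedge y\sqsubseteq pz.$$
By Theorem 1, $\mathcal S[\Sigma]$ therefore consists exactly of the projections of conjunctions of constant bounds and inequalities $ux\sqsubseteq vy$.

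*Example 4.* Eliminating $y$ from $(x\sqsubseteq y)\wedge(\mathsf{ab}\,x\sqsubseteq y)$ leaves $x\uparrow x/\mathsf{ab}$. Its solutions are the prefixes of $(\mathsf{ab})^\omega$. If every variable satisfies $x\sqsubseteq\mathsf a\,x$, the atoms express all difference constraints over $\mathbb N$, with constants in unary. ∎

**Theorem 3.** *The domain $\mathcal S[\Sigma]$ is 2-decomposable, with precise meet and restriction. When words are written out explicitly, each of the following takes time polynomial in $n$ and the length of the arguments:*

1. *deciding satisfiability;*
2. *deciding implication;*
3. *computing the restriction to any set of variables;*
4. *computing the least upper bound of two conjunctions in $\mathcal S[\Sigma]$.*

The *width* of a conjunction is the length of its longest word. Let $\Psi$ have width at most $L\ge1$. The algorithm of Theorem 1 handles only words of length $O(nL)$, which proves statement 1. By (4), word lengths at most add up under composition, and (5) at most doubles them. Hence every restriction of a satisfiable $\Psi$ can be written with width at most
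$$B=2(n+2)L. \tag{6}$$
The formula $\Psi_Y$ may have exponentially many atoms, however. We use only its existence and never compute it.

### 4.1 *Lengths and Letters*

Each atom splits into *length conditions* and *letter conditions*. A letter condition counts as true if it mentions a position which does not exist.

- $d\sqsubseteq x$ demands $|x|\ge|d|$, and $x[i]=d[i]$ for $i<|d|$.
- $x\sqsubseteq d$ demands $|x|\le|d|$ and the same letters.
- $x/q\uparrow y/p$ demands $x[i]=q[i]$ for $i<|q|$, $y[i]=p[i]$ for $i<|p|$, and $x[|q|+m]=y[|p|+m]$ for all $m\ge0$.
- $p(x/q)\sqsubseteq y$ demands the letters of the previous item, together with $|y|\ge|p|$ and $|y|-|p|\ge|x|-|q|$.

Consequently, *truncating* the words of a model yields a model whenever the new lengths satisfy the length conditions.

For a vector $\ell$ of lengths satisfying these conditions, let $G(\ell)$ be the following undirected graph. Its nodes are the positions $(z,h)$ with $0\le h<\ell_z$, and we call $h$ the *height*. Equations between positions are its edges, and prescribed letters label its nodes. Models with lengths $\ell$ correspond to choices of one letter per connected component which respect all labels.

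**Lemma 1.** *For given $x,y,i,j$, one can decide in time polynomial in $n$, $i$, $j$ and the length of $\Psi$ whether $\Psi$ has a model with $|x|>i$ and $|y|\le j$. The same holds for a model in which $x[i]$ and $y[j]$ exist and differ.*

*Proof.* Add the demands on $|x|$ and $|y|$ to the length conditions. These are difference constraints over $\mathbb N$, and the Bellman–Ford algorithm finds their least solution $\ell$ if they have any. Its entries are at most $\max(i,j)+1+nL$. By truncation, it suffices to consider models with lengths $\ell$. Both questions are then answered by inspecting the components of $G(\ell)$. ∎

Call an infinite word $c$ *$B$-periodic* if there is a period $1\le\delta\le B$ with $c[i]=c[i+\delta]$ for all $i\ge B$. Suffixes of such words are again $B$-periodic. By the theorem of Fine and Wilf [5], two periodic sequences with periods $\delta,\delta'$ coincide if they agree on $\delta+\delta'$ consecutive terms. Thus two $B$-periodic words which agree on their first $3B$ letters are equal.

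**Lemma 2.** *Let $V\ne\emptyset$ be defined by a one-variable conjunction of width at most $B$, and let ${\downarrow}V$ be the set of prefixes of its words. Then $V=\{a\in{\downarrow}V\mid\mu\le a\}$ for some $\mu\in V$ with $|\mu|\le B$. Moreover, ${\downarrow}V$ is of one of three kinds:*

- *open: all words compatible with a word $c$, where $|c|\le B$;*
- *finite: all prefixes of a word $c$, where $|c|\le3B$;*
- *periodic: all finite prefixes of a $B$-periodic word $c$.*

*Proof.* Consider $x/q\uparrow x/p$ with $|q|\le|p|$. It means $x\uparrow q$ if $p=q$, and $x\le qr^\omega$ if $p=qr$ with $r\ne\epsilon$. Otherwise, it says that $x$ is a common prefix of $p$ and $q$. A satisfiable atom $p(x/q)\sqsubseteq x$ has $|p|\le|q|$ and is equivalent to $(p\sqsubseteq x)\wedge(x/q\uparrow x/p)$.

So the conjunction amounts to lower bounds and prefix-closed conditions $x\uparrow c$ or $x\le c$. Here $|c|\le B$, except that $c$ may be $B$-periodic in $x\le c$. Let $W$ be the solution set of the prefix-closed conditions. If their words are pairwise comparable, $W$ is given by the shortest upper bound or, if there is none, by compatibility with the longest word. If two words are incomparable, they differ within $3B$ letters, and $W$ is of the finite kind.

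Finally, $V=\{a\in W\mid\mu\le a\}$, where $\mu$ is the longest lower bound, or $\epsilon$ if there is none. If $W$ is a chain, then ${\downarrow}V=W$. If $W$ is open with word $c$, then ${\downarrow}V$ is open with the longer of $c$ and $\mu$. ∎

By (6), Lemma 2 applies to the values of each variable in a satisfiable conjunction. We call the variable open, finite or periodic accordingly.

### 4.2 *Implication*

Let $\Psi$ be satisfiable. We decide whether it implies an atom $A$. For $d\sqsubseteq x$, we inspect the least model. The atom $x\uparrow d$ is implied exactly if $\Psi\wedge(w\alpha\sqsubseteq x)$ is unsatisfiable for all proper prefixes $w$ of $d$ and letters $\alpha$ with $w\alpha\not\le d$. For $x\sqsubseteq d$, we also include $w=d$.

Now let $A$ be $x/q\uparrow y/p$ or $p(x/q)\sqsubseteq y$. We may assume that $x,y$ are distinct, by adding a copy of $x$ if necessary. We choose $L$ in (6) to bound the width of $A$ as well. First we check the *side conditions* $x\uparrow q$, $y\uparrow p$ and, for the second atom, $p\sqsubseteq y$. Say that a model has

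- a *mismatch at level $m\ge0$* if $x[|q|+m]$ and $y[|p|+m]$ exist and differ;
- a *deficit at level $m\ge0$* if $x[|q|+m]$ exists but $y[|p|+m]$ does not.

Given the side conditions, the first atom fails exactly if there is a mismatch. The second fails exactly if there is a mismatch or a deficit.

**Lemma 3.** *If some model has a mismatch, then some model has one at a level of at most $5B+4B^2$. The same holds for deficits.*

*Proof.* We work with a conjunction of width at most $B$ for $\Psi|_{\{x,y\}}$. All constants in its length conditions have absolute value at most $B$. So if both lengths exceed $B$, lowering both by one preserves these conditions.

Consider a deficit at a level $M>5B$. Shorten $x$ by one letter, and also shorten $y$ if $|y|>B$. If $y$ is kept, the length conditions still hold because the new length of $x$ exceeds $|y|+B$. Either way, we obtain a model with a deficit at level $M-1$. This proves the claim for deficits.

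Let $M$ be the least level of a mismatch, attained by a model $\sigma$, and suppose that $M>5B+4B^2$. Put $m_0=5B$. Lower both lengths of $\sigma$ by $M-m_0$, and call the result $\ell$. It satisfies the length conditions, and $G(\ell)$ contains the nodes
$$u=(x,|q|+m_0),\qquad v=(y,|p|+m_0).$$
An equation between positions remains a letter condition when both heights are raised equally. Hence, if $(z,h)$ and $(z',h')$ are connected in $G(\ell)$, then
$$(\sigma z)[h+s]=(\sigma z')[h'+s]\qquad(0\le s\le M-m_0). \tag{7}$$
In particular, $u$ and $v$ lie in different components. Both components contain a labelled node. Otherwise, we could change the letter of one of them in the truncation of $\sigma$ and obtain a mismatch at level $m_0$.

Labelled nodes have height below $B$, and an edge changes the height by at most $B$. Take the first three nodes of a simple path from $u$ to a labelled node. Their heights are at least $3B$. Two of them belong to the same variable, say $(z,h)$ and $(z,h+\delta)$ with $1\le\delta\le2B$. Lower all three nodes by $\delta$. The heights remain at least $B$, so the result is again a path of $G(\ell)$. It shares the node $(z,h)$ with the original path. Thus $u$ is connected to $(x,|q|+m_0-\delta)$. Likewise, $v$ is connected to $(y,|p|+m_0-\delta')$ for some $1\le\delta'\le2B$.

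Write $\alpha_m=(\sigma x)[|q|+m]$ and $\beta_m=(\sigma y)[|p|+m]$. By (7), $\alpha_m=\alpha_{m-\delta}$ and $\beta_m=\beta_{m-\delta'}$ for $m_0\le m\le M$. Since $M-\delta\delta'>m_0$, it follows that
$$\alpha_{M-\delta\delta'}=\alpha_M\ne\beta_M=\beta_{M-\delta\delta'}.$$
This contradicts the minimality of $M$. ∎

Applying Lemma 1 to $\Psi$ at each of these polynomially many levels proves statement 2 of Theorem 3.

### 4.3 *Restriction and Join*

Two conjunctions may have infinitely many valid atoms, so even the existence of their join needs proof. We show that long words in valid atoms can be shortened. For this, we must be able to lengthen models.

**Lemma 4.** *Let $x$ be periodic in $\Psi$, and let $(a,b)$ be a model of $\Psi|_{\{x,y\}}$, where $x\ne y$.*

1. *If $j\ge0$ and $|a|\ge j+2B$, there are models $(a',b')$ with arbitrarily long $a'$ such that $b'$ and $b$ have the same positions below $j$, with the same letters.*
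2. *If $y$ is periodic too and $|a|,|b|\ge4B$, there are models in which both words are arbitrarily long.*

*Proof.* Let $R$ be a conjunction of width at most $B$ for the restriction, and let $c$ be the infinite word of $x$. By Lemma 2, every prefix $a'$ of $c$ which extends $a$ is a value of $x$.

For statement 1, suppose first that $R$ contains an atom $p(x/q)\sqsubseteq y$. Take any model $(a',b')$ with $a\le a'$. Both $b$ and $b'$ extend $p(a/q)$, whose length is at least $j$.

Otherwise, let $b'$ be the prefix of $b$ of length $\min(|b|,j+B)$, and take any $a'$ as above. Conditions on $x$ alone hold because $a'$ is a value of $x$. The other length conditions hold because the only lower bounds on $|y|$ are constants of at most $B$. The other letter conditions involve only positions of $b'$ and positions of $x$ below $j+2B\le|a|$. They are inherited from $(a,b)$.

For statement 2, let $c'$ be the infinite word of $y$. Consider an atom of $R$ in both variables, with word $q$ for $x$ and word $p$ for $y$. The $B$-periodic words $c/q$ and $c'/p$ agree on their first $3B$ letters, and so are equal. Extending $a$ and $b$ along $c$ and $c'$ by equally many letters therefore preserves the atom. Atoms in one variable are preserved by Lemma 2. ∎

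Now fix satisfiable $\Psi_1,\Psi_2$, and choose $B$ by (6) for both. Let $W_x$ be the set of prefixes of all values of $x$ in $\Psi_1$ or $\Psi_2$. Starting from $\epsilon$, extend the current word as long as it has exactly one extension by a letter in $W_x$. Call the resulting finite or infinite word $c_x$. Lemma 2 and the theorem of Fine and Wilf leave three cases. In each, we name a valid atom $H_x$.

- $W_x$ is not a chain. Then $|c_x|\le3B$, and $H_x$ is $x\uparrow c_x$.
- $W_x$ is a finite chain. Then $|c_x|\le3B$, and $H_x$ is $x\sqsubseteq c_x$.
- $W_x$ is an infinite chain. Then $c_x=qr^\omega$ with $|q|=B$ and $1\le|r|\le B$, and $H_x$ is $x/q\uparrow x/(qr)$. In each of $\Psi_1,\Psi_2$, the variable $x$ is finite or is periodic with word $c_x$.

In the last two cases, the solution set of $H_x$ is $W_x$. A word compatible with all of $W_x$ is a prefix of $c_x$, except that in the second case it may extend $c_x$.

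In a basic atom, each word belongs to a variable: $d$ and $q$ to $x$, and $p$ to $y$. A *candidate* is a basic atom in which every word belonging to a variable $z$ is a prefix of $c_z$ of length at most $7B$. There are $O(n^2B^2)$ candidates, among them all $H_x$.

**Proposition 3.** *The valid candidates form a basis for $\Psi_1,\Psi_2$.*

*Proof.* Let $A$ be a valid atom, first in a single variable $x$. As in the proof of Lemma 2, it splits into lower bounds and prefix-closed conditions $x\uparrow c$ or $x\le c$. A valid lower bound is a prefix of $c_x$ of length at most $B$, and thus a candidate. A valid prefix-closed condition holds on all of $W_x$. If $W_x$ is a chain, it therefore follows from $H_x$. Otherwise, it must be $x\uparrow c$ with $c\le c_x$, and again follows from $H_x$.

Now let $A$ be $x/q\uparrow y/p$ or $p(x/q)\sqsubseteq y$ with $x\ne y$. If $q$ is not a prefix of $c_x$, then $H_x$ forces $x/q=x/c_x=\epsilon$, and we replace $q$ by $c_x$. We treat $p$ in the same way in a compatibility atom. In an inequality, $p$ is a valid lower bound, so $p\le c_y$ and $|p|\le B$ already hold. We may therefore assume $q\le c_x$ and $p\le c_y$, and use induction on $|p|+|q|$.

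If $A$ is not a candidate, we may assume $|q|>7B$, using the symmetry of $\uparrow$. Then $c_x$ is infinite, with a period $\delta\le B$. Let $q'$ be $q$ without its last $\delta$ letters, and let $A'$ be $A$ with $q'$ in place of $q$. We have $|q'|>6B$ and
$$c_x/q'=c_x/q. \tag{8}$$
Under $H_x$, the word $x/q$ is thus a prefix of $x/q'$. So $A'\wedge H_x$ implies $A$, and it remains to show that $A'$ is valid.

Suppose that a model $(a,b)$ of $\Psi_t|_{\{x,y\}}$ violates $A'$, where $t\in\{1,2\}$. The side conditions of $A'$ hold. Hence there is a mismatch at some level $m$ or, if $A$ is an inequality, possibly a deficit. In either case $|a|>|q'|+m>6B+m$. In particular, $x$ is periodic in $\Psi_t$ with word $c_x$.

Assume that $|p|\le4B$, and put $j=|p|+m+1$. Then $|a|\ge j+2B$. Lemma 4(1) gives a model $(a',b')$ with $|a'|>|q|+m$ in which position $|p|+m$ of $b'$ is exactly as in $b$. By (8), $a'[|q|+m]=a[|q'|+m]$. So $(a',b')$ violates $A$.

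Assume that $|p|>4B$. Then $A$ is a compatibility atom, $c_y$ is infinite, and the violation is a mismatch. Thus $|b|>4B$, and $y$ is periodic in $\Psi_t$ with word $c_y$. The mismatch and (8) give $c_x/q\ne c_y/p$. Sufficiently long models from Lemma 4(2) then violate $A$.

Both cases contradict the validity of $A$. ∎

*Proof of Theorem 3.* Statements 1 and 2 were shown above. A word $w$ lies in $W_x$ exactly if $\Psi_t\wedge(w\sqsubseteq x)$ is satisfiable for some $t$. So we can compute $c_x$ up to length $7B$, list the candidates, and select the valid ones, all in polynomial time. By Propositions 2 and 3, their conjunction is $\Psi_1\sqcup\Psi_2$, and the domain is 2-decomposable.

For restriction, take $\Psi_1=\Psi_2=\Psi$. By Theorem 1, the precise restriction to $Y$ is a conjunction of valid atoms over $Y$. By Proposition 3, it equals the conjunction of the valid candidates over $Y$. Unsatisfiable arguments are recognized by statement 1 and are trivial. ∎

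Statements 2 and 3 together also decide implication between existentially quantified conjunctions in polynomial time.

### 4.4 *Assignments and Guards*

Since meet and restriction are precise, so are the following transformers. Let $x\ne y$, let $\Psi'=\Psi|_{\mathcal X\setminus\{x\}}$, and let $?$ stand for an unknown word:
$$\begin{aligned}
[\![x:={?}]\!]\,\Psi&=\Psi',\\
[\![x:=d]\!]\,\Psi&=\Psi'\wedge(d\sqsubseteq x)\wedge(x\sqsubseteq d),\\
[\![x:=u\,y]\!]\,\Psi&=\Psi'\wedge(uy\sqsubseteq x)\wedge(x/u\sqsubseteq y),\\
[\![x:=u\,y\,{?}]\!]\,\Psi&=\Psi'\wedge(uy\sqsubseteq x).
\end{aligned}$$
Removing a known prefix $u$ from $y$ and storing the rest in $x$ yields $\Psi'\wedge(ux\sqsubseteq y)\wedge(y/u\sqsubseteq x)$. If $x$ occurs on the right-hand side, we pass through a temporary variable and eliminate it afterwards. Guards $ux\sqsubseteq vy$ and $ux=vy$ are elements of the domain and are applied by a meet.

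## 5 Intractable Cases

The hardness proof of [16] builds the order from the input. We show that its two remaining string orders are hard themselves, and that the side of concatenation in Theorem 3 matters.

We use a theorem of Pratt and Tiuryn [13]: satisfiability of conjunctions of inequalities between variables and constants is NP-complete over the four-element crown. This is the order with two minimal and two maximal elements in which each minimal element is below each maximal one.

**Theorem 4.** *Over an alphabet containing $\mathsf a$ and $\mathsf b$, satisfiability is NP-hard*

1. *for $\mathcal D[P]$, where $P$ is the substring or the scattered substring order, even with constants of length at most four;*
2. *for constant bounds and inequalities $uxu'\sqsubseteq vyv'$ over the prefix order, even with constants of length at most two.*

*Proof.* In both orders of statement 1, the conjunction
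$$(\mathsf a\sqsubseteq x)\wedge(\mathsf b\sqsubseteq x)\wedge(x\sqsubseteq\mathsf{abab})\wedge(x\sqsubseteq\mathsf{baba})$$
has exactly the solutions $\mathsf{ab},\mathsf{ba},\mathsf{aba},\mathsf{bab}$. These form a four-element crown. Adding this conjunction for every variable gives the reduction.

For statement 2, we reduce from 3-SAT. A proposition $X_i$ is represented by variables $f_i,t_i,w_i$ with
$$(f_i\sqsubseteq\mathsf a)\wedge(t_i\sqsubseteq\mathsf b)\wedge(f_i\mathsf b\sqsubseteq w_i)\wedge(t_i\mathsf a\sqsubseteq w_i).$$
The possible pairs $(f_i,t_i)$ are $(\epsilon,\mathsf b)$, read as true, and $(\mathsf a,\epsilon)$, read as false. For a clause $X_i\vee\neg X_j\vee X_k$, take a fresh variable $z$ and
$$(z\sqsubseteq\mathsf{ab})\wedge(f_i\sqsubseteq z)\wedge(\mathsf a\,t_j\sqsubseteq z\,\mathsf{ab})\wedge(\mathsf a\,f_k\sqsubseteq z\,\mathsf{aa}).$$
The first constraint leaves the values $\epsilon,\mathsf a,\mathsf{ab}$ for $z$. The other three exclude exactly $\epsilon$, $\mathsf a$ and $\mathsf{ab}$, respectively, when the corresponding literal is false, and nothing when it is true. So a value for $z$ exists exactly if the clause holds.

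Exchanging $\mathsf a$ with $\mathsf b$ and $f$ with $t$ gives the clause $\neg X_i\vee X_j\vee\neg X_k$. The bounds $f_j\sqsubseteq\epsilon$ and $t_j\sqsubseteq\epsilon$ fix a truth value. With the middle proposition fixed, we obtain $X_i\vee X_k$ and $\neg X_i\vee\neg X_k$, and thus negation. Hence every clause with three literals can be expressed. ∎

## 6 Conclusion

The lattice theorem for directed domains extends to coherent orders once compatibility is tracked. Satisfiability and restriction need only tests on constants, while implication and join reduce to comparisons and hulls of cells. For the prefix order, all four operations are polynomial even when constant words may be prepended to variables. Unless P = NP, this fails when words may also be appended, and for both substring orders.

Some questions remain. Our bounds concern single operations on explicitly written words, and we have not treated compressed constants. For general tame shifts, Theorem 1 decides satisfiability and shows that precise restrictions exist, but gives no polynomial algorithm for implication, restriction or join. Finally, $\mathcal S[\Sigma]$ has infinite ascending chains, so an analysis of loops calls for a widening, ideally one which guesses periodic bounds.
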